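\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\xO}{\mathcal{O}}

\begin{document}
\title{Decentralized Spectrum Access with a Polylogarithmic Price of No Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the decentralized bandit model of opportunistic spectrum access, $M$ users share $N$ channels with unknown mean throughputs. A user senses the channel it selects, but neither exchanges messages nor detects collisions. The DLF policy of Gai and Krishnamachari has a regret bound of $O(M(N-M)\ln n)$ after $n$ slots, and the factor $M$ over centralized learning has been regarded as unavoidable with this feedback. We show that it is avoidable. First, we give a deterministic policy whose regret is uniformly logarithmic in time, with a leading constant only $O(\log N\log^2M)$ times the centralized one. With a common random seed the factor is $O(\log^3M)$, it is less than $M$ for every $M\ge2$, and all users receive the same expected reward. Second, for Bernoulli channels we determine the smallest achievable limit inferior of regret divided by $\ln n$. It is at most $1+\frac12+\dots+\frac1M$ times the centralized constant, and this harmonic factor is sharp when $N\ge 2M$.
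\end{abstract}

\section{Introduction}

Secondary users in a cognitive radio network must learn which channels are worth using while staying out of each other's way. We consider $M$ users and $N>M$ channels. A user learns the state of the one channel it senses in each slot, and nothing about the other users. The question is how much throughput this isolation costs.

The standard framework is the multi-armed bandit \cite{LR}, and the standard measure is regret, the expected loss relative to a genie that knows the channel means. Consider Bernoulli arms with means $\theta_{(1)}>\dots>\theta_{(N)}$. Anantharam \emph{et al.} \cite{AVW} showed that the optimal regret of a central scheduler after $n$ slots is $(C_0+o(1))\ln n$, where
\begin{equation}\label{eq:C0}
C_0=\sum_{i>M}\frac{\theta_{(M)}-\theta_{(i)}}{\kl(\theta_{(i)},\theta_{(M)})}
\end{equation}
and $\kl$ is the Bernoulli relative entropy.

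Decentralized policies with logarithmic regret were given by Liu and Zhao \cite{LZ} and Anandkumar \emph{et al.} \cite{AMTS}. Gai and Krishnamachari \cite{GK} proposed DLF, which uses no collision information. They gave a bound of order $M(N-M)\ln n$ and described it as order-optimal. This view rests on lower bounds for the coefficient of $\ln n$. The bound of \cite{LZ} is
\begin{equation}\label{eq:LZ}
C_{\rm LZ}=\sum_{j\le M}\sum_{i>M}\frac{\theta_{(M)}-\theta_{(i)}}{\kl(\theta_{(i)},\theta_{(j)})},
\end{equation}
and Besson and Kaufmann \cite{BK} raised it to $MC_0$. Both were derived under conditions on how the users divide their time among the best arms.

Later work removed the factor $M$ by sending messages through deliberate collisions \cite{SIC,DPE,HCT}. This is possible only when collisions affect what users observe. For policies that use no collision information, the survey \cite{survey} reports the factor $M$ as optimal, and we know of no earlier guarantee with a sublinear factor. Bubeck \emph{et al.} \cite{BBS} and Liu and Sellke \cite{LS} study this feedback in a different regime, the worst case over small gaps, with bounds that carry factors $MN^{11/2}$ and $MN^6$.

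We make two contributions. The first is a policy, DLC, that needs the same information as DLF and replaces the factor $M$ by $O(\log N\log^2M)$. With a common random seed the factor is $O(\log^3M)$, and the policy is fair in the sense of \cite{GK}: all users have the same expected reward. The second is the exact constant $C^*$ in the Lai--Robbins lower bound for this model. It is smaller than $C_{\rm LZ}$ on every instance, so neither earlier lower bound extends to all policies without collision information. It also shows that a factor of order $\log M$ is necessary.

Both results come from one observation. A user must be sure of its own channel, but it need not be sure of the whole set of best channels. If $r$ channels must all be underestimated before its own channel changes, it can test each with error probability $n^{-1/r}$, which takes a fraction $1/r$ of the usual samples. Our key subroutine assigns channels to users so that most users can tolerate many such errors.

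Section \ref{sec:model} states the model and Section \ref{sec:rule} constructs the assignment. Section \ref{sec:DLC} presents DLC and the main result, Theorem \ref{thm:main}. Section \ref{sec:fair} treats fairness, and Section \ref{sec:lower} determines $C^*$. Section \ref{sec:num} compares the constants numerically, and Section \ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}

There are $N$ arms and $M$ users, with $2\le M<N$. The state vectors $(X_1(t),\dots,X_N(t))\in[0,1]^N$ are i.i.d.\ over slots $t$, and may be dependent across arms. As in \cite{GK}, the means $\Theta=(\theta_1,\dots,\theta_N)$ are unknown and distinct. The users know $M$ and $N$, share a clock, and hold distinct indices $1,\dots,M$.

A user that plays arm $i$ in slot $t$ observes $X_i(t)$ and nothing else, whether or not it collides. It earns $X_i(t)$ if it is alone on the arm. In a collision, either nobody earns the reward or the user of smallest index does. All results hold under both conventions.

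Let $\xO(\lambda)$ be the set of positions of the $M$ largest entries of a vector $\lambda$, and let $\xO^*=\xO(\Theta)$. The \emph{loss} of a slot is $\sum_{i\in\xO^*}\theta_i$ minus the sum of the means of the arms whose rewards are earned. It lies in $[0,M]$. The regret $\R(n)$ is the expected total loss of the first $n$ slots. With $\theta_{(j)}$ the $j$-th largest mean, put
\[
\Delta_i=\theta_{(M)}-\theta_i\ \ (i\notin\xO^*),\qquad
\Delta=\min_{j\le M}(\theta_{(j)}-\theta_{(j+1)}).
\]
We also write $H_k=\sum_{r=1}^k1/r$ and
\[
q=\lceil\log_2M\rceil,\qquad \kappa=6(q+1).
\]

We use Pinsker's inequality $\kl(x,y)\ge2(x-y)^2$ and two bounds of Hoeffding \cite{H}. If $z$ is the average of $s$ i.i.d.\ variables in $[0,1]$ with mean $\theta$, then for $x\ge0$ and either sign,
\begin{align}
\Pr\{\pm(z-\theta)\ge x\}&\le e^{-2sx^2},\label{eq:H1}\\
\Pr\{z<\theta,\ \kl(z,\theta)\ge x\}&\le e^{-sx}.\label{eq:H2}
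\end{align}
The bound \eqref{eq:H1} also holds for sampling without replacement.

\section{Stable Assignment of Arms to Users}\label{sec:rule}

An \emph{assignment rule} $\phi$ gives a bijection $\phi_S:\{1,\dots,M\}\to S$ for each set $S$ of $M$ arms. A \emph{list} $\sigma=(\sigma_1,\dots,\sigma_M)$ is a sequence of distinct arms, to be read as a guess of the best arms in order. We use $\sigma$ also for the underlying set. For a weight function $w$, we write $w(A)=\sum_{i\in A}w(i)$.

\begin{definition}\label{def:cert}
A \emph{certificate} for user $m$ at list $\sigma$ is a pair $(j,w)$, with $j\le M$ and $w(i)\in[0,1]$ for $i\notin\sigma$, that has the following property. If $\lambda$ has distinct entries, $\lambda_{\sigma_1}>\dots>\lambda_{\sigma_M}$, and
\[
w(\{i\notin\sigma:\lambda_i>\lambda_{\sigma_j}\})<1,
\]
then $\phi_{\xO(\lambda)}(m)=\phi_\sigma(m)$.
\end{definition}

\begin{definition}
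A possibly random rule has \emph{load} $\Gamma$ if it has certificates $(M,w_{m,\sigma})$ for all $m$ and $\sigma$ such that $\E\sum_m w_{m,\sigma}(i)\le\Gamma$ for every fixed $\sigma$ and $i\notin\sigma$.
\end{definition}

The pair $(M,w\equiv1)$ is always a certificate, so every rule has load $M$. In Section \ref{sec:DLC} the load becomes the factor multiplying $C_0$.

\emph{Remark:} The weights are a version of the fractional certificates of query complexity \cite{Tal}. Assignments that let users with different beliefs avoid collisions are central to \cite{BBS}. The closest combinatorial result is that of Berger \emph{et al.} \cite{BKPTW}, who construct rules under which replacing one arm of $S$ moves only polylogarithmically many users. We need a different property: a given user must stay in place under \emph{every} set of replacements of small total weight.

\subsection{The sorted rule}

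A simple rule already has load below $M$. Draw a uniformly random order of the arms, and let $\phi_S(m)$ be the $m$-th arm of $S$ in this order.

\begin{lemma}\label{lem:sorted}
The sorted rule has load $(2M+1)/3$.
\end{lemma}
\begin{IEEEproof}
Set $w_{m,\sigma}(i)=1$ if $\phi_\sigma(m)$ equals $\sigma_M$ or lies between $\sigma_M$ and $i$ in the order. Otherwise set it to $1/2$. A set of weight less than $1$ is either empty or a single arm $i$ on the same side of $\phi_\sigma(m)$ as $\sigma_M$. In the latter case $i$ replaces $\sigma_M$, and user $m$ does not move. Each of $\sigma_1,\dots,\sigma_{M-1}$ lies between $\sigma_M$ and $i$ with probability $1/3$. The expected total weight is therefore $1+\frac23(M-1)$.
\end{IEEEproof}

\subsection{The tree rule}

For polylogarithmic load we route the users down a binary tree of arms. At each node, $a+b$ users occupy \emph{seats} $0,\dots,a+b-1$. They are sent to the two children by means of the \emph{tickets} $(0,x)$, $0\le x<a$, and $(1,x)$, $0\le x<b$.

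\begin{lemma}\label{lem:split}
For all integers $a,b\ge0$ with $a+b\le M$, there are a bijection $J_{a,b}$ from seats to tickets and positive integers $\rho_{a,b}(k)$, one for each seat $k$, with the following properties.
\begin{enumerate}
\item If $(a',b')$ is another such pair and $|a'-a|$, $|b'-b|$ and $|a'+b'-a-b|$ are all less than $\rho_{a,b}(k)$, then $k<a'+b'$ and $J_{a',b'}(k)=J_{a,b}(k)$.
\item For every integer $r\ge0$, at most $\kappa r$ seats have $\rho_{a,b}(k)\le r$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Give seat $k$ the label $k$ and ticket $(c,x)$ the label $x$. All labels lie in $\{0,\dots,2^q-1\}$. A \emph{class} is a residue class of this set modulo $2^p$, for some $0\le p\le q$. In a class $C$, the number of seats minus the number of tickets is
\begin{equation}\label{eq:disc}
|[a,a+b)\cap C|-|[0,b)\cap C|\in\{-1,0,1\},
\end{equation}
because the two intervals have equal length.

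Process $p=q,q-1,\dots,0$. In each class modulo $2^p$, match an unmatched seat to an unmatched ticket if both exist. When $p=q$, prefer $(0,x)$ to $(1,x)$.

We claim that each class creates at most one pair and leaves at most one item unmatched. For $p=q$, a class is a single label. It has at most one seat and two tickets, and it has a seat whenever it has a ticket, so the claim holds. For $p<q$, a class inherits at most one unmatched item from each of its two subclasses. If it inherits two, they are of opposite kinds by \eqref{eq:disc}, and they are matched. This proves the claim. Seats and tickets are equally numerous, so nothing remains after $p=0$. The resulting matching is $J_{a,b}$.

Let $C(k)$ be the class that matches seat $k$. The pair created by a class depends only on the items with labels in that class. Put
\[
W_r=\bigcup_{z\in\{a,b,a+b\}}[z-r,z+r),
\]
and let $\rho_{a,b}(k)$ be the least integer $r$ for which $W_r$ meets $C(k)$. It is positive because $W_0$ is empty.

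Under the hypothesis of 1), every item present for only one of $(a,b)$ and $(a',b')$ has its label in $W_{\rho_{a,b}(k)-1}$. This set misses $C(k)$, so that class creates the same pair in both cases. For 2), $W_r$ contains at most $6r$ labels, each label is in $q+1$ classes, and each class matches at most one seat.
\end{IEEEproof}

By 2), the $t$-th smallest value of $\rho_{a,b}$ is at least $t/\kappa$. Hence
\begin{equation}\label{eq:harm}
\sum_k1/\rho_{a,b}(k)\le\kappa H_M .
\end{equation}

Give the arms distinct binary codes of length $D=\lceil\log_2N\rceil$. For a binary string $v$, let $B_v$ be the set of arms whose codes begin with $v$, and let $n_v=|S\cap B_v|$. Strings of length less than $D$ are called \emph{nodes}. Algorithm \ref{alg:tree} defines the rule. By induction on the length of $v$, the users reaching $v$ hold the seats $0,\dots,n_v-1$, one each. Thus $\phi_S$ is a bijection onto $S$.

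\begin{algorithm}[ht]
\caption{Tree rule: the arm $\phi_S(m)$ of user $m$}\label{alg:tree}
\begin{algorithmic}[1]
\State $v\gets$ the empty string; $k\gets m-1$
\While{$v$ has length less than $D$}
\State $(c,x)\gets J_{n_{v0},n_{v1}}(k)$
\State $v\gets vc$; $k\gets x$
\EndWhile
\State \Return the arm with code $v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:load}
With any fixed codes, the tree rule has load $(2\kappa D+1)H_M$. With uniformly random distinct codes, it has load $(2\kappa(q+2)+1)H_M$.
\end{theorem}
\begin{IEEEproof}
Fix the codes and a list $\sigma$ with underlying set $S$. Let $E_r$ be the set of the last $r$ arms of $\sigma$. For each node $v$ on the path of user $m$, let $\rho_m(v)$ be the value of $\rho_{n_{v0},n_{v1}}$ at the user's seat. Let $\tau_m$ be the least $r\le M$ such that
\begin{equation}\label{eq:tau}
|E_r\cap B_v|\ge\rho_m(v)
\end{equation}
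for some $v$ on this path, with $\tau_m=\infty$ if there is none. For $i\notin S$, define
\begin{equation}\label{eq:w}
w_m(i)=\max\Big\{\frac1{\tau_m},\ \max_{v:\,i\in B_v}\frac1{\rho_m(v)}\Big\},
\end{equation}
where $v$ ranges over the path of user $m$.

We first show that $(M,w_m)$ is a certificate. Take $\lambda$ as in Definition \ref{def:cert}, and put $A=\xO(\lambda)\setminus S$ and $r=|A|$. Since $\lambda$ orders $S$ as $\sigma$ does,
\[
\xO(\lambda)=(S\setminus E_r)\cup A .
\]
Every arm of $A$ exceeds $\sigma_M$ under $\lambda$, so $w_m(A)<1$. By \eqref{eq:w}, this gives $r<\tau_m$, and $|A\cap B_v|<\rho_m(v)$ for every $v$ on the path. From $r<\tau_m$ we also get $|E_r\cap B_v|<\rho_m(v)$. When $S$ is replaced by $\xO(\lambda)$, each of $n_{v0},n_{v1},n_v$ therefore changes by a difference of two integers in $[0,\rho_m(v))$. Applying part 1) of Lemma \ref{lem:split} from the root downward shows that user $m$ follows the same path to the same arm.

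We now sum the weights. For any arm $i$, let $h(i)$ be the number of nodes $v$ such that $B_v$ contains $i$ and some arm of $S\setminus\{i\}$. By \eqref{eq:harm}, the second term in \eqref{eq:w} sums over the users to at most $\kappa H_Mh(i)$.

For the first term, let $U(r)$ be the number of users with $\tau_m\le r$. If \eqref{eq:tau} holds at a node with $n_v=1$, then the user's own arm is in $E_r$. There are at most $r$ such users. At a node with $n_v\ge2$, \eqref{eq:tau} holds for at most $\kappa|E_r\cap B_v|$ users, by part 2) of Lemma \ref{lem:split}. Hence
\[
U(r)\le\sum_{s\in E_r}(1+\kappa h(s)).
\]
Summation by parts gives
\begin{align*}
\sum_m\frac1{\tau_m}&=\frac{U(M)}M+\sum_{r<M}\frac{U(r)}{r(r+1)}\\
&\le\sum_{r=1}^M\frac{1+\kappa h(\sigma_{M+1-r})}{r}.
\end{align*}
The first assertion follows from $h\le D$. Under random codes, two given arms share their first $p$ bits with probability at most $2^{-p}$. Every fixed arm $i$ then satisfies
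\[
\E h(i)\le\sum_{p\ge0}\min\{1,M2^{-p}\}\le q+2,
\]
which gives the second assertion.
\end{IEEEproof}

The rule and its weights are computable in time polynomial in $N$.

\section{Distributed Learning with Certificates}\label{sec:DLC}

Fix a rule $\phi$ and a certificate for each user at each list. The DLC policy, Algorithm \ref{alg:DLC}, runs in epochs $\ell=1,2,\dots$ of four stages each. All stage lengths are deterministic, so the users remain synchronized. Define
\[
\beta_\ell=\ln(2^\ell\ell^2),\qquad
\gamma_\ell(s)=\sqrt{\frac{\beta_\ell+\ln(s(s+1))}{2s}}.
\]

Each stage uses its own samples. Pilot and probe samples accumulate across epochs, while the samples of Stages 2 and 4 are fresh in each epoch. Let $z_i(s)$ be the average of the user's first $s$ probe samples of arm $i$. Given a level $u$ and weights $w$, arm $i$ is \emph{cleared} if its current probe count $s$ is positive, $z_i(s)<u$, and
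\begin{equation}\label{eq:clear}
s\,\kl(z_i(s),u)\ge w(i)\beta_\ell+\ln(s(s+1)).
\end{equation}
This is a test of Lai--Robbins type \cite{LR}, with its confidence exponent multiplied by $w(i)$.

A \emph{round} consists of $M$ consecutive slots. The \emph{rank} of user $m$ in slot $t$ is $K=((m+t)\bmod M)+1$. This is the rotation of \cite{LZ,GK}, but we use it in only a vanishing fraction of the slots. As in \cite{AVW,DPE}, a probe displaces only the worst listed arm.

\begin{algorithm}[ht]
\caption{DLC: epoch $\ell$ at user $m$}\label{alg:DLC}
\begin{algorithmic}[1]
\Statex // \textsc{Stage 1: pilot}
\State If $\ell$ is a perfect square, play each arm once.
\State Let $\sigma$ list the $M$ arms of largest pilot average, in decreasing order, with ties broken by label.
\State Let $(j,w)$ be the certificate of user $m$ at $\sigma$.
\Statex // \textsc{Stage 2: rotation}, $\ell^2$ rounds
\State In each slot play $\sigma_K$.
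\State Let $y_k$ be the average of the $\ell^2$ samples of $\sigma_k$, and set $u=y_j-\gamma_\ell(\ell^2)$.
\Statex // \textsc{Stage 3: probing}, $N\ell^2$ rounds
\State In each slot, if $K=M$ and some uncleared $i\notin\sigma$ has fewer than $\ell^2$ probe samples, probe the least such $i$. Otherwise play $\sigma_K$.
\State At the end, \emph{accept} $\sigma$ if every $i\notin\sigma$ is cleared and $y_k-y_{k+1}>2\gamma_\ell(\ell^2)$ for all $k<M$.
\Statex // \textsc{Stage 4: access}, exactly $2^\ell$ slots
\If{$\sigma$ was accepted}
\State Play $\phi_\sigma(m)$ throughout.
\Else
\State Sweep through all arms repeatedly until, after $s$ sweeps, the $M$-th and $(M+1)$-th largest sweep averages differ by more than $2\gamma_\ell(s)$.
\State Play $\phi_S(m)$ in any remaining slots, where $S$ holds the $M$ arms of largest sweep average.
\EndIf
\end{algorithmic}
\end{algorithm}

A user sees one arm per slot, and the other users do not affect its observations. Its history therefore has the same law as if it read its samples from independent i.i.d.\ sequences, one for each arm and each pool of samples described above. Each event below concerns samples that one user actually draws, and we bound its probability using these sequences. We combine users only by union bounds and linearity of expectation.

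Say that user $m$ \emph{fails} in epoch $\ell$ if it accepts a list $\sigma$ with $\phi_\sigma(m)\ne\phi_{\xO^*}(m)$, or if for some $s$ one of its averages after $s$ sweeps is at distance at least $\gamma_\ell(s)$ from its mean.

\begin{lemma}\label{lem:safe}
A user fails in epoch $\ell$ with probability at most $4Ne^{-\beta_\ell}$.
\end{lemma}
\begin{IEEEproof}
Condition on the pilot sequences, which fixes $\sigma,j,w$. By \eqref{eq:H1} and $\sum_s1/(s(s+1))=1$, the second kind of failure has probability at most $2Ne^{-\beta_\ell}$. Likewise, except with probability $2Me^{-\beta_\ell}$,
\begin{equation}\label{eq:y}
|y_k-\theta_{\sigma_k}|<\gamma_\ell(\ell^2)\quad\text{for all }k.
\end{equation}

Suppose that \eqref{eq:y} holds and the first kind of failure occurs. Then $\theta_{\sigma_1}>\dots>\theta_{\sigma_M}$ and $u<\theta_{\sigma_j}$. By Definition \ref{def:cert}, the set
\[
A=\{i\notin\sigma:\theta_i>\theta_{\sigma_j}\}
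\]
has $w(A)\ge1$. This set is fixed by the conditioning. Every $i\in A$ was cleared at a level $u<\theta_i$. So the following event $F_i$ occurred: for some $s\ge1$, $z_i(s)<\theta_i$ and
\[
s\,\kl(z_i(s),\theta_i)\ge w(i)\beta_\ell+\ln(s(s+1)).
\]
By \eqref{eq:H2} and a sum over $s$, $\Pr(F_i)\le e^{-w(i)\beta_\ell}$. The events $F_i$ depend on distinct probe sequences, so they are independent. They all occur with probability at most $e^{-w(A)\beta_\ell}\le e^{-\beta_\ell}$. Finally, $2N+2M+1\le4N$.
\end{IEEEproof}

\begin{theorem}\label{thm:general}
Let $(j_m,w_m)$ be the certificate of user $m$ at the true list of the $M$ best arms. For every $0<\epsilon\le\Delta/4$ and $n\ge2$, DLC satisfies
\begin{align*}
\R(n)\le{}&\sum_{m=1}^M\sum_{i\notin\xO^*}
\frac{w_m(i)\,\Delta_i\ln n}{\kl(\theta_i+\epsilon,\theta_{(j_m)}-\epsilon)}\\
&+O\big(MN\sqrt{\ln n}+M^3N^2\epsilon^{-12}\big),
\end{align*}
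where the implied constant is absolute.
\end{theorem}
\begin{IEEEproof}
Let $d_{m,i}$ denote the denominator above. By Pinsker's inequality, $d_{m,i}\ge8\epsilon^2$. Let $L$ be the epoch containing slot $n$, so that $L\le1+\log_2n$. Losses are nonnegative, so we may count all of epochs $1,\dots,L$.

Call epoch $\ell$ \emph{regular for user $m$} if $\ell\ge8/\epsilon^2$ and the following hold:
\begin{itemize}
\item every pilot average is within $\epsilon$ of its mean;
\item every $y_k$ is within $\epsilon/2$ of its mean;
\item $z_i(\ell^2)\le\theta_i+\epsilon$ for every arm $i$ that has $\ell^2$ probe samples at the end of Stage 3.
\end{itemize}
There are $\lfloor\sqrt\ell\rfloor\ge\sqrt\ell/2$ pilot samples of each arm. For $\ell\ge8/\epsilon^2$, \eqref{eq:H1} shows that the epoch is irregular for $m$ with probability at most
\begin{equation}\label{eq:irr}
5Ne^{-\epsilon^2\sqrt\ell}.
\end{equation}
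For smaller $\ell$ this quantity exceeds $1$, so the bound holds for all $\ell$. Call an epoch \emph{regular} if it is regular for every user.

Since $\ln\ell\le\ell/e$, we have
\begin{equation}\label{eq:4l}
\beta_\ell+\ln(\ell^2(\ell^2+1))\le4\ell .
\end{equation}
Consider an epoch that is regular for $m$. Then $\sigma$ is the true list, and \eqref{eq:4l} gives $\gamma_\ell(\ell^2)\le\epsilon/2$. Hence $u\ge\theta_{(j_m)}-\epsilon$ and $y_k-y_{k+1}\ge3\epsilon>2\gamma_\ell(\ell^2)$. For $i\notin\sigma$, monotonicity of $\kl$ shows that
\begin{equation}\label{eq:mono}
\begin{split}
z_i(s)\le\theta_i+\epsilon\ \Longrightarrow\ {}&z_i(s)<u\ \text{ and}\\
&\kl(z_i(s),u)\ge d_{m,i}.
\end{split}
\end{equation}
Stage 3 offers $N\ell^2$ probes, so at its end each $i\notin\sigma$ is cleared or has $\ell^2$ probe samples. In the latter case it is also cleared, by \eqref{eq:4l}, \eqref{eq:mono} and $\ell^2d_{m,i}\ge64\ell$. Thus user $m$ accepts the true list.

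We divide the loss into four parts.

\emph{Pilot slots.} These lose at most $MN\sqrt L$.

\emph{Stage 4 when some user fails.} By Lemma \ref{lem:safe}, the expected loss is at most
\[
\sum_\ell M2^\ell\cdot4MNe^{-\beta_\ell}\le7M^2N.
\]

\emph{The other slots of irregular epochs.} Stages 2 and 3 lose at most $M^2(N+1)\ell^2$. If no user fails, a user that stops sweeping has found $S=\xO^*$, and it stops no later than the first $s$ with $\gamma_\ell(s)\le\epsilon$. From $\beta_\ell\le2\ell$ and $\ln(s(s+1))\le2\sqrt s$ we get
\[
\gamma_\ell(s)^2\le\ell/s+1/\sqrt s .
\]
Hence $\lceil4\ell\epsilon^{-4}\rceil\le5\ell\epsilon^{-4}$ sweeps suffice. After that, every user $m$ plays $\phi_{\xO^*}(m)$, so Stage 4 loses at most $5MN\ell\epsilon^{-4}$. By \eqref{eq:irr}, the expected total is at most
\[
\sum_\ell5MNe^{-\epsilon^2\sqrt\ell}\big(M^2(N+1)\ell^2+5MN\ell\epsilon^{-4}\big).
\]
This is $O(M^3N^2\epsilon^{-12})$, because $\sum_\ell\ell^pe^{-a\sqrt\ell}=O(a^{-2p-2})$ for $0<a\le1$ and $p=1,2$.

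\emph{Stages 2--4 of regular epochs.} All users hold and accept the true list, and only one has rank $M$ in any slot. There are no collisions, and the only loss is $\Delta_i$ for each probe of an arm $i\notin\xO^*$.

Suppose that user $m$ probes $i$ in an epoch regular for $m$, when its probe count is $s<L^2$. The arm is not cleared. By \eqref{eq:clear} and \eqref{eq:mono}, either $s=0$, or $z_i(s)>\theta_i+\epsilon$, or
\[
s\,d_{m,i}<w_m(i)\ln n+1+6\ln L .
\]
Each value of $s$ is used at most once, and $\sum_{s\ge1}e^{-2s\epsilon^2}\le1/(2\epsilon^2)$. The expected number of these probes is therefore at most
\[
\frac{w_m(i)\ln n}{d_{m,i}}+O\Big(\frac{1+\ln L}{\epsilon^2}\Big).
\]
The last term is $O((1+\ln L)^2+\epsilon^{-4})=O(\sqrt L+\epsilon^{-4})$. Multiplying by $\Delta_i\le1$, summing over $m$ and $i$, and adding the other three parts proves the theorem.
\end{IEEEproof}

Our main result follows by inserting the rules of Section \ref{sec:rule}. Put
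\begin{align*}
\Gamma_{\rm d}&=\min\{M,\ (2\kappa\lceil\log_2N\rceil+1)H_M\},\\
\Gamma_{\rm r}&=\min\{(2M+1)/3,\ (2\kappa(q+2)+1)H_M\}.
\end{align*}
Thus $\Gamma_{\rm d}=O(\log N\log^2M)$ and $\Gamma_{\rm r}=O(\log^3M)$.

\begin{theorem}\label{thm:main}
There is a deterministic version of DLC such that, with $\Gamma=\Gamma_{\rm d}$, for every instance and every $n\ge2$,
\begin{equation}\label{eq:main}
\R(n)\le2\Gamma\sum_{i\notin\xO^*}\frac{\ln n}{\Delta_i}
+O\Big(MN\sqrt{\ln n}+\frac{M^3N^2}{\Delta^{12}}\Big)
\end{equation}
with an absolute implied constant, and
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\frac{\R(n)}{\ln n}\le\Gamma C_0 .
\end{equation}
If the users share a random seed, there is a version satisfying both bounds with $\Gamma=\Gamma_{\rm r}$. Neither version knows $n$ or anything about $\Theta$.
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem:sorted} and Theorem \ref{thm:load} supply a rule of load $\Gamma$. Apply Theorem \ref{thm:general} conditionally on the rule, with all $j_m=M$. The true list does not depend on the seed, so $\E\sum_mw_m(i)\le\Gamma$. For \eqref{eq:main}, take $\epsilon=\Delta/4$ and use $d_{m,i}\ge2(\Delta_i-2\epsilon)^2\ge\Delta_i^2/2$. For \eqref{eq:limsup}, let $n\to\infty$ and then $\epsilon\to0$.
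\end{IEEEproof}

For comparison, the best bound for DLF in \cite{GK} has leading term $8M\theta_{(1)}\sum_{i\notin\xO^*}\Delta_i^{-2}\ln n$. Theorem \ref{thm:main} reduces the scaling of this term from $M(N-M)$ to $(N-M)\log N\log^2M$, or to $(N-M)\log^3M$ with a seed. The remainder in \eqref{eq:main} is large, and we claim no improvement at short horizons.

\section{Distributed Learning with Fairness}\label{sec:fair}

The fair access problem of \cite{GK} asks for equal expected rewards. Dealing out the indices at random achieves this at no cost in regret, as in the probabilistic fairness of \cite{AMTS}. Realized throughputs can also be made nearly equal, by rotating within small groups.

Fix $1\le g\le M$ and assign the indices to the users uniformly at random. Independently, partition the indices uniformly at random into groups of prescribed sizes between $g$ and $2g-1$. The partition is known to all users and is independent of the rule. Each user takes as its weights the pointwise maximum of the weights of the indices in its group. When evaluating $\phi$ in Stage 4, the members of a group cycle through its indices with distinct offsets. For $g=1$ this is DLC with random indices.

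\begin{theorem}\label{thm:fair}
Under this policy, all users have the same expected reward in every slot, and Theorem \ref{thm:main} holds with $\Gamma$ replaced by $(2g-1)\Gamma$. For every $\eta>0$, with probability at least $1-2Me^{-2g\eta^2}$, the time-average reward of every user converges to a limit within $\eta$ of $\frac1M\sum_{i\in\xO^*}\theta_i$.
\end{theorem}
\begin{IEEEproof}
The first claim follows by symmetry of the users.

The maximum of the weights is a certificate for every index in the group. Lemma \ref{lem:safe} therefore holds, with the same proof, when accepting a wrong arm for any of these indices counts as a failure. The proof of Theorem \ref{thm:general} is unchanged, and $\sum_mw_m(i)$ grows by a factor of at most $2g-1$.

By \eqref{eq:irr} and the Borel--Cantelli lemma, almost surely all but finitely many epochs are regular. The fraction of slots outside Stage 4 tends to zero. By the strong law, each user's average reward converges to the average of $\theta_{\phi_{\xO^*}(m)}$ over the indices $m$ in its group. For each group, this is the mean of a sample of size at least $g$ drawn without replacement from the $M$ best means. Apply \eqref{eq:H1} and a union bound over the groups.
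\end{IEEEproof}

For fixed $\eta$, groups of size $O(\log M)$ thus give throughputs within $\eta$ of the fair share with probability $1-1/M$, at a regret factor of $O(\log^4M)$.

\section{The Optimal Logarithmic Constant}\label{sec:lower}

In this section the arms are independent Bernoulli with distinct means in $(0,1)$. Policies may use shared and private randomness. A policy is \emph{uniformly good} if $\R(n)=o(n^\alpha)$ for every such instance and every $\alpha>0$. For the analysis, number the arms so that $\theta_1>\dots>\theta_N$.

For $j\le M$, let $P_j$ be the polytope of vectors $x\in[0,1]^{\{M+1,\dots,N\}}$ such that $x(A)\ge1$ for every $A\subseteq\{M+1,\dots,N\}$ of size $M-j+1$. Define
\[
C^*(\Theta)=\sum_{j=1}^M\ \min_{x\in P_j}\ \sum_{i>M}\frac{x_i\,\Delta_i}{\kl(\theta_i,\theta_j)} .
\]
The constraints reflect the fact that $M-j+1$ arms must overtake arm $j$ to remove it from the best set. If there are no sets $A$ of that size, the $j$-th term is zero. Constants given by such programs go back to Graves and Lai \cite{GL}. Our proof applies the change of measure of \cite{LR} to one user at a time.

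\begin{theorem}\label{thm:lower}
Let $T_{m,i}$ be the number of plays of arm $i$ by user $m$ in the first $n$ slots. Every uniformly good policy satisfies
\[
\liminf_{n\to\infty}\R(n)/\ln n\ge C^*(\Theta).
\]
If in addition $\Pr\{T_{m,M}\ge cn\}\to1$ for some $c>0$ and every $m$, the limit inferior is at least $MC_0$.
\end{theorem}
\begin{IEEEproof}
If $k$ users play arms outside $\xO^*$ in a slot, then at least $k$ arms of $\xO^*$ are unused. Hence
\begin{equation}\label{eq:count}
\R(n)\ge\E\sum_m\sum_{i>M}\Delta_iT_{m,i}.
\end{equation}

Fix $c>0$, $\delta\in(0,1)$, a user $m$, an arm $j\le M$, and a set $A\subseteq\{M+1,\dots,N\}$ of size $M-j+1$. Let $G_n$ be the event
\[
T_{m,j}\ge cn,\qquad\sum_{i\in A}T_{m,i}\,\kl(\theta_i,\theta_j)\le(1-\delta)\ln n .
\]
We show that $\Pr_\Theta(G_n)\to0$. Choose $\lambda$ with distinct entries, equal to $\Theta$ outside $A$, such that for $i\in A$,
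\[
\theta_j<\lambda_i<1,\qquad\kl(\theta_i,\lambda_i)\le(1+\delta)\kl(\theta_i,\theta_j).
\]
Under $\lambda$, $M$ arms exceed arm $j$. Markov's inequality and the analogue of \eqref{eq:count} for $\lambda$ give $\Pr_\lambda(G_n)=o(n^{\alpha-1})$ for every $\alpha>0$.

The event $G_n$ is determined by the policy's randomness and the observations of user $m$. The log-likelihood ratio of $\Theta$ to $\lambda$ for these data is $Z=\sum_{i\in A}Z_i(T_{m,i})$. Under $\Theta$, each $Z_i$ is a random walk with bounded steps and drift $\kl(\theta_i,\lambda_i)$. On $G_n$ we have $T_{m,i}\le c'\ln n$ for all $i\in A$ and a constant $c'$. By the strong law,
\[
\max_{s\le c'\ln n}|Z_i(s)-s\,\kl(\theta_i,\lambda_i)|=o(\ln n)\quad\text{a.s.}
\]
So $Z\le(1-\delta^2/2)\ln n$ on $G_n$, apart from an event of vanishing probability under $\Theta$. Changing measure gives
\[
\Pr\nolimits_\Theta(G_n)\le o(1)+n^{1-\delta^2/2}\Pr\nolimits_\lambda(G_n)\to0 .
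\]

A slot in which the users do not cover $\xO^*$ loses at least $\theta_M-\theta_{M+1}$. By Markov's inequality, with probability tending to $1$ they cover $\xO^*$ in at least $n/2$ slots. In that case some bijection $j\mapsto m_j$ satisfies $T_{m_j,j}\ge cn$ for all $j$, where $c=1/(2\cdot M!)$. Also, with probability tending to $1$, none of the finitely many events $G_n$ for this $c$ occurs. Then for each $j$ the vector
\[
x_i=\min\Big\{1,\ \frac{T_{m_j,i}\,\kl(\theta_i,\theta_j)}{(1-\delta)\ln n}\Big\}
\]
belongs to $P_j$. The sum in \eqref{eq:count} is then at least $(1-\delta)C^*\ln n$. Taking expectations and letting $\delta\to0$ proves the first claim.

For the second, take $j=M$ and $A=\{i\}$. With probability tending to $1$, $T_{m,i}\ge(1-\delta)\ln n/\kl(\theta_i,\theta_M)$ for every $m$ and every $i>M$. Now apply \eqref{eq:count}.
\end{IEEEproof}

The second claim explains the factor $M$ in earlier work. It is forced on policies that keep rotating every user through all the best arms, as those of \cite{LZ,GK} do. The first claim is exact.

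\begin{theorem}\label{thm:exact}
There is a deterministic policy, depending only on $M$ and $N$, such that for every $\Theta$, $\R(n)=O(\ln n)$ and
\[
\liminf_{n\to\infty}\R(n)/\ln n=C^*(\Theta).
\]
Also, for each $\Theta$ there is a uniformly good policy with $\R(n)/\ln n\to C^*(\Theta)$ on that instance.
\end{theorem}
\begin{IEEEproof}
Choose a list $\sigma^0$. For each $j$, choose a vertex $x^j$ of $P_j$, with coordinates indexed by the arms outside $\sigma^0$. Define a rule as follows. User $j$ takes $\sigma^0_j$ whenever this arm is in $S$. The other users take the remaining arms of $S$ in order of label.

The pair $(j,x^j)$ is a certificate for user $j$ at $\sigma^0$. Indeed, a set of weight less than $1$ has at most $M-j$ elements. So at most $M-1$ arms exceed $\sigma^0_j$, and this arm belongs to $\xO(\lambda)$. At every other list use the certificate $(M,w\equiv1)$.

These choices give a finite family of DLC policies that does not depend on $\Theta$. By Theorem \ref{thm:general}, each member has regret $O(\ln n)$ on every instance. For a given $\Theta$, some member has the true list as $\sigma^0$ and a minimizing vertex as each $x^j$. Theorems \ref{thm:general} and \ref{thm:lower} give $\R(n)/\ln n\to C^*$ for that member. This proves the second claim.

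For the first, run the members in cyclic order, starting each run afresh, and let run $k$ last $2^{k!}$ slots. The runs before run $k$ have total regret $O((k-1)!)$. This is $O(\ln n)$ throughout run $k$, and it is $o(\ln n)$ at the end of run $k$. Hence $\R(n)=O(\ln n)$, and $\R(n)/\ln n\to C^*$ along the ends of the runs of the member suited to $\Theta$. Theorem \ref{thm:lower} completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor}
For every $\Theta$ we have $C^*<C_{\rm LZ}$. Moreover,
\[
\sup_\Theta\ C^*/C_0=H_{\min\{M,N-M\}} .
\]
\end{corollary}
\begin{IEEEproof}
Let $r=M-j+1$. Take $x\equiv1/r$ if $r\le N-M$, and $x\equiv0$ otherwise. Comparison with \eqref{eq:LZ} gives $C^*<C_{\rm LZ}$. Since $\kl(\theta_i,\theta_j)\ge\kl(\theta_i,\theta_M)$, the same choice gives the upper bound on $C^*/C_0$.

For $r\le N-M$, averaging the constraints shows that $\sum_ix_i\ge(N-M)/r$ on $P_j$. Let the $M$ best means tend to $2/3$ and the others to $1/3$. All the coefficients $\Delta_i/\kl(\theta_i,\theta_j)$ then have the same limit, so the $j$-th term of $C^*$ divided by $C_0$ tends to $1/r$.
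\end{IEEEproof}

In particular, for $N\ge2M$ no policy satisfies \eqref{eq:limsup} on all instances with $\Gamma<H_M$.

\section{Numerical Results}\label{sec:num}

Table \ref{tab} evaluates the coefficients of $\ln n$ on the three Bernoulli instances of \cite{GK}, whose means are the first $N$ terms of $0.9,0.8,0.7,\dots$. The entries are values of the formulas above, not simulations. At these sizes $\Gamma_{\rm r}$ comes from the sorted rule. The constants in Theorem \ref{thm:load} are not optimized, and its bounds fall below $M$ only once $M$ reaches the tens of thousands.

\begin{table}[ht]
\centering
\caption{Coefficients of $\ln n$}\label{tab}
\begin{tabular}{c|cccccc}
$(N,M)$ & DLF bound & $MC_0$ & $\Gamma_{\rm r}C_0$ & $C_{\rm LZ}$ & $C^*$ & $C_0$\\\hline
$(4,2)$ & 1800 & 10.9 & 9.1 & 6.8 & 6.1 & 5.5\\
$(5,3)$ & 2700 & 20.2 & 15.7 & 9.3 & 7.6 & 6.7\\
$(7,4)$ & 3920 & 36.0 & 27.0 & 14.3 & 11.0 & 9.0
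\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}

Users that neither communicate nor detect collisions can come within a polylogarithmic factor of the centralized regret constant, while receiving equal expected rewards. For Bernoulli channels, the best possible limit inferior of $\R(n)/\ln n$ is exactly $C^*$.

One gap remains. The single policy of Theorem \ref{thm:exact} is shown to attain $C^*$ only along a subsequence of horizons. For a guarantee at all large horizons and on all instances with $N\ge2M$, the best factor over $C_0$ lies between $H_M$ and $O(\log^3M)$. We have not determined its exact order.

\end{document}
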